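\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator\Q{Q}
\DeclareMathOperator\sgn{sgn}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{On the Rate-Exponent Region of Integrated Sensing and Communications With Linearly Coded PAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian integrated sensing and communications with binary affine codes mapped to naturally or Gray labelled pulse-amplitude modulation, under an expected-energy constraint. For this class, we determine the largest rate at every detection error exponent to within $O(\log^{5/6}(2+P))$ bits, where $P$ is the communication signal-to-noise ratio (SNR). The result covers fixed-length codes and variable-length codes stopped by the receiver. Unrestricted codes attain capacity and the optimal exponent together, but linear codes in general cannot. If the sensing SNR is $P^\gamma$ and $P\to\infty$, linear codes with the optimal exponent retain a fraction $\min\{1,2(1-\gamma)^+\}$ of capacity with variable length, and a vanishing fraction with fixed length. A constant-energy construction shows that the error term cannot be replaced by a constant.
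\end{abstract}

\section{Introduction}
An Integrated Sensing and Communications (ISAC) transmitter uses one signal to carry a message and to probe a target. In Gaussian noise, the probability of a wrong decision on the target depends only on the transmitted energy. Codewords of constant power therefore achieve capacity and the best detection exponent at once~\cite{JW}. Rate-exponent regions for other channels are given in~\cite{WJ,CWEB}.

Papoutsidakis and Alexandropoulos~\cite{PA} raised the same question for variable-length codes with feedback~\cite{PPV}, motivated by hybrid automatic repeat request (HARQ). They derived three achievable regions from independent channel inputs. All three exhibit a trade-off, and binary Pulse-Amplitude Modulation (PAM) gives the sensing-optimal point. No converse was given. Variable length alone cannot force a trade-off, because a fixed-length code is a variable-length code with a constant stopping time.

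HARQ encoders, however, share a second property. Parity checks, channel coding, rate matching and scrambling compose to an affine map over $\FF$, whose output labels PAM or square QAM symbols. We call such codes \emph{linear}. Algebraic structure is known to cost rate on some channels~\cite{Ahl}, and the sensing performance of coded signals has been examined in~\cite{ADCL}. We know of no outer bound on the rate-exponent region that is specific to linear codes.

In this paper, we prove that a trade-off of the kind proposed in~\cite{PA} does hold for linear codes, and we determine it up to a lower-order term. Let $P$ be the communication Signal-to-Noise Ratio (SNR), $P/\sigma^2$ the sensing SNR, and $D$ the amount by which the exponent falls short of its optimum. Define
\begin{align}
\Gamma_{\rm var}=\min\{P,\ \sigma^2\max(1,\sigma^2)(1+D)\},\qquad
\Gamma_{\rm fix}=\min\{P,\ \sigma^2(D+\sqrt D)\}.
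\label{gam}
\end{align}
Under an expected-energy constraint, the best rate of linear codes stopped by the receiver is $\frac12\log(1+\Gamma_{\rm var})$, and that of fixed-length linear codes is $\frac12\log(1+\Gamma_{\rm fix})$, both within $O(\log^{5/6}(2+P))$ bits (Theorem~\ref{main}). For equal SNRs, the case evaluated in~\cite{PA}, no linear code improves by more than this term on splitting the energy between a pilot and data. When the echo is much weaker than the communication signal, variable length \emph{enlarges} the region. Finally, we construct sensing-optimal linear codes of rate $\frac12\log\log P-O(1)$ (Theorem~\ref{golay}), whereas binary PAM carries at most one bit.

The converse studies the Fourier expansion of the codeword energy as a function of the message. It borrows the notion of folding, and a sampling argument, from the work of Mande and Sanyal on sparse Boolean functions~\cite{MS}. It also uses a standard density increment~\cite{Mes} and the trace inequality behind the Welch bound~\cite{Wel}.

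\textit{Notation:} Logarithms are base $2$, and $t^+=\max(t,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, while $o(\cdot)$ refers to growing length at fixed SNRs. A real function on $\FF^k$ is expanded as $f=\sum_a\hat f(a)\chi_a$, where $\chi_a(u)=(-1)^{\langle a,u\rangle}$. We call $a$ a character and put $\|\hat f\|_1=\sum_a|\hat f(a)|$. The same notation is used on an affine subspace after choosing an origin. To \emph{fix} a space $V$ of characters is to pass to one of the $2^{\dim V}$ affine subspaces on which they take prescribed values.

\section{System Model and Objective}
The decoder and the detector observe, respectively,
\begin{align}
\tilde Y_i=X_i+\tilde Z_i,\qquad Y_i=SX_i+Z_i .
\end{align}
The state $S$ is uniform on $\{0,1\}$, the message $W$ is uniform on $\FF^k$, $\tilde Z_i\sim\mathcal N(0,1)$, and $Z_i\sim\mathcal N(0,\sigma^2)$. All these variables are independent. A code of average length $\ell$ consists of:
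\begin{enumerate}
\item encoders $x_i:\FF^k\to\mathbb R$, which give $X_i=x_i(W)$;
\item a stopping time $\tau$ of $\tilde Y_1,\tilde Y_2,\ldots$ with $\Ex\tau=\ell$ and $\Ex\|X^\tau\|^2\le\ell P$;
\item a decoder that estimates $W$ from $\tilde Y^\tau$, with error probability $\omega_\ell$;
\item a detector that estimates $S$ from $(W,Y^\tau)$, with error probability $\epsilon_\ell$.
\end{enumerate}
The code has fixed length if $\tau$ is constant.

This is the setting of~\cite{PA} with two conventions settled. First, feedback comes from the decoder, as in the block diagram of~\cite{PA}, although the formal definition there writes the filtration with $Y_i$. Second, power is constrained in expectation up to time $\tau$, as in~\cite{TT}. The limit along an infinite codeword used in~\cite{PA} does not restrict the prefix that is actually sent.

\begin{definition}
A \emph{linear symbol} is a function of the form
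\begin{align}
f(u)=\Delta\sum_{j=0}^{m-1}2^j(-1)^{\langle g_j,u\rangle+c_j},
\qquad \Delta>0,\ m\ge0,\ g_j\in\FF^k,\ c_j\in\FF .
\label{lin}
\end{align}
A code is \emph{linear} if every $x_i$ is a linear symbol. All parameters may depend on $i$ and on the code.
\end{definition}

Equation \eqref{lin} describes $2^m$-PAM with natural labelling. It includes reflected Gray labelling, which is an invertible linear function of the natural label, and square QAM, which is a pair of PAM symbols. Pilots ($m=1$, $g_0=0$) and silence ($m=0$) are also included. The restriction of a linear symbol to an affine subspace is again a linear symbol.

A pair $(R,E)$ is achievable if some sequence of codes with $\ell\to\infty$ has $\omega_\ell\to0$, $k/\ell\to R$ and $\liminf\frac1\ell\log\frac1{\epsilon_\ell}\ge E$. Let $R_{\rm var}(E)$ be the largest $R$ such that $(R,E)$ lies in the closure of the pairs achieved by linear codes. Define $R_{\rm fix}(E)$ in the same way for fixed-length linear codes. Our objective is to evaluate these two functions.

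Since $(W,\tau)$ is independent of the state and the sensing noise, the optimal detector has (cf.~\cite[Sec.~III]{PA})
\begin{align}
\epsilon_\ell=\Ex\Q\!\left(\frac{\|X^\tau\|}{2\sigma}\right),\qquad
2^{-\theta t-o(\ell)}\le\Q\!\left(\frac{\sqrt t}{2\sigma}\right)\le2^{-\theta t},\qquad
\theta\triangleq\frac{\log e}{8\sigma^2}.
\label{eps}
\end{align}
The lower bound is uniform when $t/\ell$ is bounded. Convexity of $\Q(\sqrt t/2\sigma)$ in $t$ gives $E\le E_s\triangleq\theta P$, and we write $D=E_s-E$. Every achievable rate satisfies $R\le\frac12\log(1+P)$~\cite[Thm.~1]{TT}.

\section{Codeword Energies of Linear Codes}
In this section, $P$ exceeds a large absolute constant and $L=\log P$.

\subsection{Two Lemmas}
The first lemma states that a linear symbol has about one Fourier coefficient per octave, even when some of the $g_j$ coincide.

\begin{lemma}\label{lac}
Let $f$ be a linear symbol and $0<s\le t$. At most $\log(t/s)+3$ of the numbers $|\hat f(a)|$ lie in $[s,t]$, and those not exceeding $t$ sum to at most $8t$. In particular, $\max|f|\le\|\hat f\|_1\le8(\Ex f^2)^{1/2}$.
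\end{lemma}
\begin{proof}
The nonzero coefficients have the form $\Delta\sum_{j\in J}\pm2^j$ for disjoint sets $J$. Take one and suppose that its leading sign is positive. As long as the leading terms are $2^j-2^{j-1}$, replace them by $2^{j-1}$. This ends with a leading term $2^j$, $j\in J$, and a remainder in $(-2^{j-1},2^j)$. The magnitude thus lies in $(\Delta2^{j-1},\Delta2^{j+1})$, and different coefficients have different $j$. Counting the possible $j$ and summing a geometric series give the two claims. For the last one, take $t=\max_a|\hat f(a)|$.
\end{proof}

The second lemma supplies characters that can be biased without disturbing other terms of an expansion. Sum-free sets serve the same purpose in~\cite{CGJKR}.

\begin{lemma}\label{free}
Let $H\subseteq\cT\subseteq\FF^k$, with $H$ nonempty and linearly independent. There is $J\subseteq H$ with $|J|\ge|H|^2/(4|\cT|)$ such that no sum of two or more distinct elements of $J$ lies in $\cT$.
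\end{lemma}
\begin{proof}
Keep each element of $H$ independently with probability $\pi=|H|/(2|\cT|)$. An element of $\cT$ has at most one expansion over $H$, so it is a sum of two or more kept elements with probability at most $\pi^2$. Delete one summand of each such sum. On average, at least $\pi|H|-\pi^2|\cT|$ elements remain.
\end{proof}

\subsection{The Main Estimate}
Good sensing will imply that a typical codeword has no close neighbor of much smaller energy. For a linear code, this limits the rate.

\begin{proposition}\label{flat}
Let $1\le\lambda\le\xi\le P^2$, and let $n$ be sufficiently large in terms of $P$. Let $x=(x_1,\ldots,x_n)$ be linear symbols on $\FF^k$, and let $\cG\subseteq\FF^k$ have density at least $n^{-2}$. Suppose that all $u\in\cG$ and $u'\in\FF^k$ satisfy $\|x(u)\|^2\le nP^2$ and
\begin{align}
\|x(u)\|^2-\|x(u')\|^2\le\lambda\|x(u)-x(u')\|^2+n\xi .
\label{prox}
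\end{align}
Suppose also that some decoder recovers each $u\in\cG$ from $x(u)+\tilde Z^n$ with probability at least $n^{-2}$. Then
\begin{align}
k/n\le\tfrac12\log(\lambda\xi)+O(L^{5/6}).
\end{align}
\end{proposition}

\begin{proof}
Put $\beta=\sqrt{\xi/\lambda}\ge1$. We show that fixing about $n\log\lambda$ characters confines every symbol to an interval of length $O(\beta)$.

\emph{Step 1: Reduction to bounded symbols.} For an affine subspace $\cA$ that meets $\cG$, let
\begin{align*}
\Phi(\cA)=\operatorname{codim}\cA+\sqrt n\,\log\frac{|\cA|}{|\cG\cap\cA|}.
\end{align*}
Then $\log|\cG\cap\cA|\ge k-\Phi(\cA)$. Whenever we fix a space $V$, we choose the subspace in which $\cG$ is densest. This raises $\Phi$ by at most $\dim V$.

Call $\cA$ \emph{regular} if each of its nonconstant characters has mean at most $n^{-1/2}$ in magnitude on $\cG\cap\cA$. If $\cA$ is not regular, fixing one character multiplies the density by more than $1+n^{-1/2}$ and so lowers $\Phi$. Every function $f$ on a regular subspace satisfies
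\begin{align}
|\Ex_{\cG\cap\cA}f-\Ex_{\cA}f|\le n^{-1/2}\|\hat f\|_1 .
\label{reg}
\end{align}

Let $\cA_0$ minimize $\Phi$. It is regular, and $\Phi(\cA_0)\le2\sqrt n\log n$. Lemma~\ref{lac} gives $\|\widehat{x_i^2}\|_1\le64\,\Ex_{\cA_0}x_i^2$. Hence \eqref{reg} yields $\sum_i\Ex_{\cA_0}x_i^2\le2nP^2$, and so $\sum_i\max_{\cA_0}x_i^2\le128nP^2$.

Let $B_i=\max\{P^2,\max_{\cA_0}|x_i|\}$. Remove from $x_i$ the terms of \eqref{lin} with weight $\Delta2^j<1/B_i$. On $\cA_0$, this changes $x_i$ by at most $2/B_i$ and $x_i^2$ by at most $5$. The nonzero coefficients of the new symbol have magnitudes in $[1/B_i,2B_i]$, so there are $O(\log B_i)$ of them.

For $B_i>P^2$ we have $\log B_i\le B_i^2/P^2$, so these symbols involve $O(n)$ characters in total. Fix their span to obtain $\cA_1$ with $\Phi(\cA_1)=O(n)$. These symbols are now constant, and we replace them by zero.

In Steps 2--4, $x$ denotes the modified code on $\cA_1$. Each symbol satisfies $|x_i|\le2P^2$ and has $O(L)$ nonzero coefficients. Since $1\le\lambda\le\xi$, inequality \eqref{prox} still holds within $\cA_1$ after its right side is multiplied by an absolute constant.

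\emph{Step 2: Few pairs of characters have equal sums.} For $\cA\subseteq\cA_1$, let $\Lambda(\cA)$ be the set of characters of $\cA$ at which some $x_i$ has a nonzero coefficient. Put $q=L^{1/6}$. Choose $\cA\subseteq\cA_1$ to minimize $\Phi(\cA)+|\Lambda(\cA)|/q$, and write $\Lambda=\Lambda(\cA)$. Comparison with $\cA_1$ gives
\begin{align}
\Phi(\cA)=O(nL^{5/6}),\qquad|\Lambda|=O(nL).
\label{phi}
\end{align}
Fixing $V$ leaves at most $|\Lambda/V|$ characters, where $\Lambda/V$ is the set of cosets of $V$ that meet $\Lambda$. By minimality, $\cA$ is regular and
\begin{align}
|\Lambda|-|\Lambda/V|\le q\dim V\quad\text{for every }V.
\label{merge}
\end{align}
In particular, at most $q$ unordered pairs in $\Lambda$ have any given nonzero sum. All expansions below are on $\cA$.

Following~\cite{MS}, say that a pair of distinct elements of $\Lambda$ \emph{folds} if another pair in $\Lambda$ has the same sum. Let $d=\lceil L^{2/3}\rceil$, and suppose that $a$ belongs to $d$ folding pairs $\{a,b\}$. For each of them, choose another pair with sum $a+b$. The chosen pairs form a graph with $d$ edges, none of which contains $a$. If the edge chosen for $b$ is $\{c,c'\}$, then $b+c'=a+c\neq0$. Thus every vertex $c$ has degree at most $2q$.

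Sample the elements of $\Lambda$ independently with probability $d^{-1/2}$, and let $V$ be the span of the sample. The number of edges with both ends sampled has mean $1$ and second moment at most $2+4q/\sqrt d\le3$. It is therefore positive with probability at least $1/3$, and then $a$ shares its coset of $V$ with another element of $\Lambda$. By \eqref{merge}, at most $2q\dim V$ elements share a coset. Taking expectations, there are at most $6q|\Lambda|/\sqrt d=O(nL^{5/6})$ such characters $a$.

Call a character \emph{exceptional} if it belongs to at least $d$ folding pairs or occurs in more than $L$ symbols. Only $O(n)$ characters are of the second kind, so $O(nL^{5/6})$ are exceptional.

\emph{Step 3: The energy has few independent large coefficients.} Let $F=\|x\|^2$. It has $O(nL^2)$ nonzero coefficients, and $\|\hat F\|_1=O(nP^4)$. Define
\begin{align*}
v_a=(\hat x_1(a),\ldots,\hat x_n(a)),\qquad s_a=\max_i|\hat x_i(a)|,\qquad V_t=\operatorname{span}\{a:s_a\ge t\}.
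\end{align*}
For $t\ge\beta$, let $H_t$ be a maximal set of characters that are independent modulo $V_t$ and satisfy $|\hat F(a)|\ge L^4\lambda t^2$. We claim that $|H_t|=O(n/L)$.

Suppose $H_t$ is nonempty, and take $J\subseteq H_t$ from Lemma~\ref{free}, with $\cT$ the support of $\hat F$. Complete $J$ and a basis of $V_t$ to a basis of all characters. Given $u\in\cA$, draw $u'\in\cA$ as follows. It agrees with $u$ on $V_t$, it has $\chi_a(u')=-\sgn\hat F(a)$ for $a\in J$, and it is uniform on the remaining basis characters. Lemma~\ref{lac} gives $|x_i(u)-x_i(u')|\le16t$.

Let $g(u)=F(u)-\Ex[F(u')\mid u]$. By \eqref{prox} and $\xi\le\lambda t^2$, we have $g\le O(n\lambda t^2)$ on $\cG\cap\cA$. The conditional mean of any character of $u'$ is zero or a signed character of $u$, so $\|\hat g\|_1\le2\|\hat F\|_1$. When $u$ is uniform, only characters in the span of $J$ have nonzero mean at $u'$. The choice of $J$ then gives $\Ex_\cA g=\sum_{a\in J}|\hat F(a)|$. Now \eqref{reg} yields
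\begin{align*}
|J|L^4\lambda t^2\le O(n\lambda t^2)+O(\sqrt nP^4).
\end{align*}
Hence $|J|=O(n/L^4)$ and $|H_t|^2\le4|\cT||J|=O(n^2/L^2)$, as claimed.

Let $V^*$ be the span of the sets $H_t$ over the $O(L)$ values $t=2^j\beta\le4P^2$, $j\ge1$. Then $\dim V^*=O(n)$, and for each such $t$,
\begin{align}
|\hat F(a)|<L^4\lambda t^2\quad\text{whenever }a\notin V_t+V^* .
\label{light}
\end{align}

\emph{Step 4: Distant scales are nearly orthogonal.} Scan the characters with $s_a\ge\beta$ in order of decreasing $s_a$. Select each one that is outside the span of $V^*$ and the earlier characters. Let $I$ consist of the selected characters that are not exceptional. Then
\begin{align}
\dim V_\beta\le|I|+O(nL^{5/6}).
\label{dimv}
\end{align}
For $a,b\in I$, put $G_{ab}=\langle v_a,v_b\rangle/(\|v_a\|\|v_b\|)$. Suppose that $a$ precedes $b$, and take $t=2^j\beta$ in $(s_b,2s_b]$. Then $a+b\notin V_t+V^*$, since otherwise $b$ would not have been selected. If $\{a,b\}$ does not fold, then $\hat F(a+b)=2\langle v_a,v_b\rangle$, and \eqref{light} gives
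\begin{align}
|G_{ab}|\le2L^4\lambda\,s_b/s_a .
\label{cos}
\end{align}

Put $w=L^{5/6}$. For $j\ge0$, let band $j$ consist of the $a\in I$ with $t\le s_a<2^wt$, where now $t=2^{jw}\beta$. Let $U$ be the matrix with columns $v_a/\|v_a\|$ for $a$ in this band. Write $U=U_1+U_2$, where $U_1$ keeps the entries with $|\hat x_i(a)|\ge t/L$.

The columns of $U_1$ have norm at most one, and by Lemma~\ref{lac} each row has at most $w+\log L+3$ nonzero entries. Cauchy--Schwarz gives the operator norm bound $\|U_1\|^2\le w+\log L+3$. The absolute row sums of $U_2$ are at most $8/L$, again by Lemma~\ref{lac}. Its absolute column sums are at most $1$, because a column has at most $L$ nonzero entries, each below $1/L$. So $\|U_2\|^2\le8/L$ and $\|U\|^2\le w+O(\log L)$. It follows that
\begin{align}
\sum_{a,b\in\text{band}}G_{ab}^2=\operatorname{tr}\big[(U^{\sf T}U)^2\big]\le\big(w+O(\log L)\big)\,|\text{band}| .
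\label{band}
\end{align}

Group the bands into classes by their index modulo $K=\lceil\log(L^5\lambda)/w\rceil+1$, and let $I'$ be the union of one class. For elements of $I'$ in different bands, the values $s_a$ differ by a factor of at least $L^5\lambda$. By \eqref{cos}, such a pair folds or has $|G_{ab}|\le2/L$. Folding pairs contribute at most $d|I'|$ to $\sum G_{ab}^2$. The other pairs contribute $O(n)$, because only $O(nL^2)$ pairs of characters occur in a common symbol.

The Gram matrix $(G_{ab})_{a,b\in I'}$ has trace $|I'|$ and rank at most $n$. Together with \eqref{band}, this gives
\begin{align*}
|I'|^2\le n\sum_{a,b\in I'}G_{ab}^2\le n\big[(w+O(d))|I'|+O(n)\big].
\end{align*}
Thus $|I'|\le n(w+O(d))$. There are $K\le w^{-1}\log\lambda+3$ classes, and $\log\lambda\le2L$. Summing over the classes and using \eqref{dimv},
\begin{align}
\dim V_\beta\le n\big(\log\lambda+O(Ld/w+w)\big)=n\big(\log\lambda+O(L^{5/6})\big).
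\label{final}
\end{align}

\emph{Step 5: Counting messages.} Fix $V_\beta$ in $\cA$, and let $\cG'$ be the part of $\cG$ in the resulting subspace. By \eqref{phi} and \eqref{final},
\begin{align*}
\log|\cG'|\ge k-n\log\lambda-O(nL^{5/6}).
\end{align*}
On $\cG'$, each modified symbol lies in an interval of length $16\beta$, by Lemma~\ref{lac}. Each original symbol therefore lies in an interval of length $O(\beta)$. Let $p(y|u)$ be the output density for the original code. Since decoding sets are disjoint,
\begin{align*}
n^{-2}|\cG'|\le\int\max_{u\in\cG'}p(y|u)\,\mathrm dy\le(1+O(\beta))^n .
\end{align*}
The last two displays prove the proposition, because $\lambda\beta=\sqrt{\lambda\xi}$.
\end{proof}

\section{The Rate-Exponent Regions}
\begin{theorem}\label{main}
There is an absolute constant $c$ such that, for all $P,\sigma>0$ and $0\le E\le E_s$, the largest rates of linear codes satisfy
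\begin{align}
-c&\le R_{\rm var}(E)-\tfrac12\log(1+\Gamma_{\rm var})\le c\log^{5/6}(2+P),\\
-c&\le R_{\rm fix}(E)-\tfrac12\log(1+\Gamma_{\rm fix})\le c\log^{5/6}(2+P),
\end{align}
where $\Gamma_{\rm var}$ and $\Gamma_{\rm fix}$ are given by \eqref{gam} with $D=E_s-E$.
\end{theorem}

The next three subsections contain the proof.

\subsection{Achievability: Pilots and Random Affine Codes}\label{ach}
Let $\Gamma$ be the relevant quantity in \eqref{gam}. A pilot alone achieves $(0,E_s)$, so assume $\Gamma\ge2^{10}$. Let $M=2^m$ be the largest power of two with $M^2\le\Gamma$.

Take $n$ data symbols of the form \eqref{lin} with $\Delta=1$ and independent uniform $g_j,c_j$, and let $k=n(m-4)$. The rate tends to $\frac12\log(1+\Gamma)-O(1)$. The data words $x(u)$ of two distinct messages are independent, with independent uniform entries~\cite[Sec.~6.2]{Gal}. Let $X,\bar X$ be independent uniform PAM symbols, and put $p=\Ex X^2<P$. For small $\eta>0$, precede the data by one pilot of energy $n(P-p-2\eta)$.

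Call $u$ a \emph{candidate} if the received data block is within squared distance $2n$ of $x(u)$. We use $\mathbf 1\{t\le2n\}\le e^{n-t/2}$ and $\Ex e^{-(t+\tilde Z)^2/2}=e^{-t^2/4}/\sqrt2$. Given the code and $W$, these imply
\begin{align}
\Pr[u\text{ is a candidate}]\le2^ne^{-\|x(W)-x(u)\|^2/4}.
\label{cand}
\end{align}
Moreover,
\begin{align}
\Ex e^{-(X-\bar X)^2/8}\le\frac1M\sum_{j\in\mathbb Z}e^{-j^2/2}\le\frac3M .
\label{sum}
\end{align}
The expected number of wrong candidates is thus at most $2^k(6/M)^n\to0$. Let $\mathcal B$ be the event that $W$ is not the unique candidate or that $|\,\|x(W)\|^2-np\,|>n\eta$. By the law of large numbers, its ensemble probability tends to zero.

\emph{Fixed length.} Stop after the data. We have $0\le X^2\le M^2$ and $\theta M^2\le\max(D,\sqrt D)$. The trivial bound and Hoeffding's lemma give
\begin{align*}
\log\Ex\,2^{\theta(p-X^2)}\le\min\{\theta M^2,(\theta M^2)^2\}\le D .
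\end{align*}
By \eqref{eps}, the ensemble average of $\epsilon_\ell$ is at most $2^{-n(E-2\theta\eta)}$.

\emph{Variable length.} If $\sigma<1$, then $\Gamma_{\rm var}\le1+\Gamma_{\rm fix}$ and the fixed-length scheme suffices. Let $\sigma\ge1$ and $T=n(p-\eta)$. The receiver stops after the data if some candidate has $\|x(u)\|^2\ge T$. Otherwise it stops after one more pilot, of energy $T$.

Let $\mathcal E$ be the energy sent after the first pilot. If $\mathcal E<T$, then $\mathcal E=\|x(W)\|^2$ and some wrong candidate has energy at least $T$. Hence \eqref{cand} gives
\begin{align*}
\Ex\,2^{\theta(T-\mathcal E)}\le1+2^k\Big(2\,\Ex\big[2^{\theta(\bar X^2-X^2)}e^{-(X-\bar X)^2/4}\big]\Big)^n .
\end{align*}
Since $M^2\le\sigma^4(1+D)$,
\begin{align*}
2^{\theta(\bar X^2-X^2)}\le e^{M|X-\bar X|/(4\sigma^2)}\le e^{M^2/(8\sigma^4)}e^{(X-\bar X)^2/8}\le2^{1+D}e^{(X-\bar X)^2/8}.
\end{align*}
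With \eqref{sum}, we obtain $\Ex\,2^{\theta(T-\mathcal E)}\le1+2^{nD}$. The ensemble average of $\epsilon_\ell$ is therefore at most $2\cdot2^{-n(E-3\theta\eta)}$.

In both cases, Markov's inequality provides one code for which $\Pr[\mathcal B]$ and $\epsilon_\ell$ are at most three times their averages. Its expected energy is at most $n(P-\eta)+o(n)\le\ell P$, and $\ell/n\to1$. Letting $\eta\to0$ proves the lower bounds.

\subsection{Converse: Variable Length}
The upper bounds are continuous in $E$, so it suffices to treat achievable pairs. In view of $R\le\frac12\log(1+P)$, we may assume in both converses that $P$ is large and that the relevant $\Gamma$ is less than $P$. In particular, $k\le\ell L$ for large $\ell$, where $L=\log P$.

Let $\Theta=\theta\|X^\tau\|^2-\ell(E-1)$. By \eqref{eps}, $\Pr[\Theta<0]\le2^{-\ell+o(\ell)}$. Since $\Theta\ge-\ell E$ and $\Ex\Theta\le\ell(1+D)$, we have $\Ex\Theta^+\le\ell(1+D)+o(\ell)$. Put $n=\lfloor(1+1/L)\ell\rfloor$. Markov's inequality gives
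\begin{align*}
\Pr[\tau\le n]\ge\frac1{L+1},\qquad\Pr[\Theta>4L\ell(1+D)]\le\frac1{4L}+o(1).
\end{align*}
Hence there is $n_0\le n$ such that, with probability at least $1/(5L(n+1))$, decoding is correct, $\tau=n_0$, and $\Theta\le4L\ell(1+D)$.

Let $x(u)$ consist of the first $n_0$ symbols, padded with zeros to length $n$. Let $\cG$ be the set of messages that are decoded correctly at time $\tau=n_0$ with probability at least $n^{-2}$ and satisfy
\begin{align}
\theta\|x(u)\|^2\le\ell E+4L\ell(1+D).
\label{up}
\end{align}
Its density is at least $1/(5L(n+1))-n^{-2}\ge n^{-2}$.

Take $u\in\cG$ and any $u'$ with $\|x(u')\|\le\|x(u)\|$. The likelihood ratio of the two output laws has second moment $e^{\|x(u)-x(u')\|^2}$ under $u'$. The event $\{\tau=n_0\}$ depends only on $\tilde Y^{n_0}$, so Cauchy--Schwarz gives
\begin{align*}
\Pr[\tau=n_0\mid W=u']\ge n^{-4}e^{-\|x(u)-x(u')\|^2}.
\end{align*}
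Keeping only the contribution of $\{W=u',\tau=n_0\}$ in \eqref{eps}, we find
\begin{align}
\ell E\le k+\|x(u)-x(u')\|^2\log e+\theta\|x(u')\|^2+o(\ell).
\label{down}
\end{align}
Inequalities \eqref{up} and \eqref{down} give \eqref{prox} with
\begin{align*}
\lambda=8\max(1,\sigma^2),\qquad\xi=48L\max\{1,\sigma^2(1+D)\}.
\end{align*}
For the remaining $u'$, \eqref{prox} is trivial.

Since $\Gamma_{\rm var}<P$, we have $\lambda\le\xi\le48LP\le P^2$, and \eqref{up} gives $\|x(u)\|^2\le n(P+\xi)\le nP^2$. Proposition~\ref{flat} applies, with $\lambda\xi\le384L(1+\Gamma_{\rm var})$. As $n/\ell\le1+1/L$, we conclude that $R\le\frac12\log(1+\Gamma_{\rm var})+O(L^{5/6})$.

\subsection{Converse: Fixed Length}
Let $n=\ell$ and $F=\|x\|^2$, so that $\Ex F\le nP$. Separating the cases $F\le nP$ and $F>nP$ and using \eqref{eps}, we get $\log\Ex\,2^{-\theta F}\le-nE+o(n)$. By the Gibbs variational inequality, every distribution $\nu$ on the messages satisfies
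\begin{align}
\theta(\Ex F-\Ex_\nu F)\le nD+\mathrm{KL}(\nu)+o(n),
\label{gibbs}
\end{align}
where $\mathrm{KL}(\nu)$ is its relative entropy with respect to the uniform distribution.

Let $A_i=2+\|\hat x_i\|_1$. Lemma~\ref{lac} gives $\sum_iA_i^2=O(nP)$. Since $\log^2A_i\le L^2+A_i^2/P$, we have $\sum_i\log^2A_i=O(nL^2)$. By the same lemma, $x_i$ has $O(\log A_i)$ coefficients of magnitude above $1/(16A_i)$. Products that involve any of its other coefficients contribute at most $1$ to $\|\widehat{x_i^2}\|_1$. Thus there is a set $\cT$ of characters with
\begin{align*}
|\cT|=O(nL^2),\qquad\sum_{a\notin\cT}|\hat F(a)|\le n .
\end{align*}

Scan $\cT$ in order of decreasing $|\hat F(a)|$. Select independent characters until $n$ have been selected or $\cT$ is exhausted, and let $V$ be their span. Let $h$ be the $n$th selected magnitude, with $h=0$ if there is none. Then
\begin{align}
\sum_{a\notin V}|\hat F(a)|\le n+h|\cT|.
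\label{rest}
\end{align}

If $h>0$, Lemma~\ref{free} gives a set $J$ of $\Omega(n/L^2)$ selected characters. For $0<\mu\le1$, let $\nu$ have density $\prod_{a\in J}(1-\mu\sgn\hat F(a)\,\chi_a)$ with respect to the uniform distribution. Then $\mathrm{KL}(\nu)\le|J|\mu^2$. Sums of two or more elements of $J$ lie outside $\cT$, so $\Ex F-\Ex_\nu F\ge\mu(|J|h-n)$. Taking $\mu=\min\{1,\sqrt{D+\theta^2}\}$ in \eqref{gibbs} gives
\begin{align*}
h\le\frac n{|J|}\Big(1+\frac{D+o(1)}{\theta\mu}\Big)+\frac\mu\theta=O\big(L^2(1+\Gamma_{\rm fix})\big).
\end{align*}

By \eqref{rest}, once $V$ is fixed, $F$ varies by at most $n\xi$, where $1\le\xi=O(L^4(1+\Gamma_{\rm fix}))$. For large $P$ we have $\xi\le P^2$. At least half of the messages have $F\le nP^2$ and are decoded correctly with probability at least $1/2$. Fix $V$ so that they retain this density. The resulting subspace has dimension at least $k-n$, and Proposition~\ref{flat} applies on it with $\lambda=1$. Hence $R\le\frac12\log(1+\Gamma_{\rm fix})+O(L^{5/6})$, which completes the proof of Theorem~\ref{main}.\hfill$\square$

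\subsection{The Sensing-Optimal Point: Constant-Energy Linear Codes}
For $\sigma=1$ and $E=E_s$, both main terms in Theorem~\ref{main} are at most $1/2$. The next result shows that the rates are nevertheless unbounded, so the upper error term cannot be a constant.

\begin{theorem}\label{golay}
For all $P\ge4$ and $\sigma>0$,
\begin{align}
R_{\rm var}(E_s)\ge R_{\rm fix}(E_s)\ge\tfrac12\log\log P-O(1).
\end{align}
\end{theorem}
\begin{proof}
We apply a variant of Golay's recursion for complementary pairs~\cite{Gol} to the binary digits of two symbols. Given signs $b_1,\ldots,b_{r+2}$, start from $(z,z')=(b_1,b_2)$. For $j=0,\ldots,r-1$, perform
\begin{align*}
(z,z')\mapsto\big(z+tz',\ b_{j+3}(tz-z')\big),\qquad t=2^{2^j}.
\end{align*}
If $z,z'$ are linear symbols with $\Delta=1$ and $m=2^j$, the outputs are linear symbols with $m=2^{j+1}$. The first output determines $z$ and $z'$. The second is odd, hence nonzero, and so it determines $b_{j+3}$. Each step multiplies $z^2+z'^2$ by $1+t^2$. We thus obtain $2^{r+2}$ distinct QAM points of equal energy. For example, $r=2$ gives the sixteen points of $256$-QAM with $z^2+z'^2=170$.

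Take the largest $r$ with $4^{2^r}\le P$, and scale by $\Delta\ge1$ so that each pair has energy $2P$. Drive the signs of $n/2$ pairs by a random affine code. Every codeword has energy exactly $nP$, so the exponent is $E_s$. Differences of points lie in $2\Delta\mathbb Z^2$. By \eqref{cand} and the sum in \eqref{sum}, a given wrong message is a candidate with probability at most $(36/2^{r+2})^{n/2}$. The rate $r/2-O(1)$ is therefore achievable, and $r>\log\log P-2$.
\end{proof}

\section{Comparison of the Regions}
Table~\ref{tab} evaluates Theorem~\ref{main} at the sensing-optimal point when the sensing SNR is $P^\gamma$. For $\gamma<1$, the receiver resolves the transmitted energy well enough to request more when it falls short. This is the source of the gain from variable length.

\begin{table}[h]
\centering
\caption{Limit of the largest $R/(\frac12\log P)$ at $E=E_s$ as $P\to\infty$.}
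\label{tab}
\begin{tabular}{l|ccc}
Codes & $\gamma\le1/2$ & $1/2<\gamma<1$ & $\gamma\ge1$\\\hline
Unrestricted~\cite{JW} & $1$ & $1$ & $1$\\
Linear, variable length & $1$ & $2(1-\gamma)$ & $0$\\
Linear, fixed length & $0$ & $0$ & $0$
\end{tabular}
\end{table}

Next, let the SNRs be equal and $E=(1-\delta)E_s$, with $0<\delta\le1/2$ fixed and $P\to\infty$. The scheme of Section~\ref{ach} achieves $\frac12\log(\delta P)-O(1)$ bits. Time sharing between the corner points of~\cite{PA} gives $\frac\delta2\log P+O(1)$ bits.

The two input families of~\cite{PA} give only bounded rates here. In the notation of that paper, put $y=P/(4+4a)$ for the Gaussian mixture and $y=P/(4k)$ for the signed $\chi$ input. The ratio $E/E_s$ is at most $1/(1+y)+O(P^{-1}\log P)$ in the first case and equals $y^{-1}\ln(1+y)$ in the second. So $y$ is bounded. Each input is determined by a sign and a variable of variance at most one, and its rate is at most $1+\frac12\log(1+4y)$.

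The converse has two limitations. Its constants are not optimized, and it gives no numerical information at the SNRs of $10$ to $25$ dB plotted in~\cite{PA}. It also needs exact linearity, because the detection error is averaged over messages and is driven by rare codewords of low energy. Indeed, take $\Gamma=P$ in Section~\ref{ach} and always append one nonlinear symbol of energy $(T-\|x(W)\|^2)^+$. This attains $E_s$ within $O(1)$ bits of capacity.

\section{Conclusion and Future Work}
For linearly coded PAM, sensing and communications compete even on the Gaussian channel. We determined this trade-off within $O(\log^{5/6}(2+P))$ bits, with and without stop feedback, and showed that feedback helps when the echo is weak.

At equal SNRs and the optimal exponent, the largest linear rate lies between $\frac12\log\log P-O(1)$ and $O(\log^{5/6}P)$. Its exact order remains open, as do the exact regions for a given constellation at moderate SNR.

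\end{document}
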